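\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}

\title{Global Fr\'echet Regression for Distributional Responses without Low Rank:\\ Statistical and Computational Limits in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional Fr\'echet regression usually relies on sparsity or low rank. We show that, for distributional responses and log-concave covariates, neither is needed. Apart from the location of the response, the global model can be estimated consistently from $n$ responses and $p$ covariates when $\log p=o(n)$, provided that enough is known about the covariates. For bounded responses and a known covariate support, a convex estimator with no tuning parameter is minimax optimal. For an unknown covariate distribution and $N\ge n$ unlabeled covariates, the minimax squared Wasserstein risk has exact order
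\[
\min\Big\{1,\ \frac pn,\ \sqrt{\frac{\log(2+p/\sqrt n)}{n}}+\frac1{\log(2+N/p)}\Big\},
\]
and assuming rank one does not improve it. When $n=p^a$ and $N=p^b$ with $0<a<1<b$, this risk tends to zero. In the same regime, a polynomial-time algorithm attains risk of order $\min\{1,(1-a)/(b-1)\}$, and we prove a matching lower bound for statistical query algorithms.
\end{abstract}

\noindent\textbf{Keywords:} Fr\'echet regression, Wasserstein space, log-concave design, semi-supervised learning, minimax rates, statistical queries

\section{Introduction}

In many studies, each subject contributes a whole probability distribution. Examples are the ages at death in a country and the intensities in a medical image. Such responses are naturally compared in the Wasserstein metric. The global Fr\'echet regression model of Petersen and M\"uller \cite{PM} relates them to a vector of covariates and plays the part that the linear model plays for scalar responses.

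The standard estimator inverts the sample covariance matrix, so it is undefined when the number $p$ of covariates exceeds the sample size $n$. Proposed remedies include variable selection \cite{TWM}, sufficient dimension reduction \cite{ZXL}, and low-rank approximation of the design \cite{SH}. Han and Huang \cite{HH} constrain the coefficient function to have rank $r$. On a grid of $M$ quantile levels, the leading term of their squared error bound is $r(p+M)/n$, which vanishes only if $p=o(n)$. The question that motivates their work therefore remains: when can the model be estimated with $p\gg n$, and what does low rank contribute?

Related phenomena have been studied for scalar responses. Slawski and Hein \cite{SlH} showed that sign constraints on sparse coefficients can replace a penalty. Bondell et al.\ \cite{BRW} imposed non-crossing of regression quantiles on a cube, and Szendrei et al.\ \cite{SBS} identified that constraint with a fused lasso. These arguments depend on a preferred coordinate system. Unlabeled covariates are known to help under misspecification \cite{Az,CC} and in debiased inference \cite{CZ}, and they have been used in nonparametric Fr\'echet regression \cite{QYL,SKK}. To our knowledge, it was not known that they can remove the need for sparsity in a correctly specified linear model over the whole log-concave class.

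In this work, we show that the model supplies its own regularization. The difference of two conditional quantiles is an affine function of the covariates that never changes sign, and under any log-concave design such functions form a small class. We prove that a convex estimator is minimax optimal when the covariate support is known. We then determine the minimax rate for all $n$, $p$ and $N\ge n$ when the design must be learned from $N$ unlabeled covariates. Finally, we give a polynomial-time algorithm for that case and a statistical query lower bound of the same order. All lower bounds hold at rank one. The upper bounds use two recent results of convex geometry: the Gaussian comparison of Brazitikos \cite{Br}, which follows work of Bizeul and Klartag \cite{BK}, and the Kannan--Lov\'asz--Simonovits (KLS) theorem, in the form proved by Bizeul et al.\ \cite{BKL} from a criterion of Song and Zhang.

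Section \ref{sec:method} describes the model and gives the minimax theory. Section \ref{sec:alg} presents the algorithm and the computational lower bound, and Section \ref{sec:concl} discusses limitations. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Model and Estimation}

Let $Y$ be a random distribution on $\R$ with quantile function $Q_Y$. Let $X\in\R^p$, $p\ge2$, have mean $\mu$ and covariance $\Sigma$. The Wasserstein distance $d_{W_2}$ is the $L^2(0,1)$ distance between quantile functions, and the conditional Fr\'echet mean of $Y$ has quantile function $Q(u|x)=E[Q_Y(u)\,|\,X=x]$. The global model asserts that this mean minimizes
\begin{equation}\label{eq:global}
y\mapsto E\big[\{1+(X-\mu)^\top\Sigma^{-1}(x-\mu)\}\,d_{W_2}(Y,y)^2\big].
\end{equation}
Following \cite{HH}, we work with the parameterization
\begin{equation}\label{eq:model}
Q(u|x)=\alpha(u)+\beta(u)^\top(x-\mu).
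\end{equation}
The rank of $\beta$ is the dimension of the span of its values.

\begin{remark}
The two formulations are equivalent. Let $L(x)$ be the population least-squares fit of $Q_Y$, and let $\alpha=EQ_Y$. The minimizer of \eqref{eq:global} is the projection of $L(x)$ onto the convex set of quantile functions, so \eqref{eq:model} implies the global model. Conversely, if this projection equals $Q=Q(\cdot|X)$ almost surely, then $\langle L-Q,\alpha-Q\rangle\le0$. The normal equations give $E\langle L-Q,\alpha-L\rangle=0$. Subtracting yields $E\|L-Q\|_{L^2}^2\le0$.
\end{remark}

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. For an independent covariate $X_{\rm new}$, the risk of an estimator is
\[
\mathcal R(\widehat Q)=E\int_0^1\big\{\widehat Q(u|X_{\rm new})-Q(u|X_{\rm new})\big\}^2\,\mathrm du .
\]
This is its excess squared Wasserstein prediction error.

Suppose first that the responses are supported in $[0,1]$ and that the support $\mathcal X$ of $X$ is known. Let $\widehat Q_{\rm LS}(u|x)=a(u)+b(u)^\top x$, where $(a,b)\in L^2(0,1)^{p+1}$ solves
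\begin{equation}\label{eq:ls}
\begin{split}
\text{Minimize}\quad&\sum_{i=1}^n\int_0^1\big\{Q_{Y_i}(u)-a(u)-b(u)^\top X_i\big\}^2\,\mathrm du\\
\text{subject to}\quad&a+b^\top x\text{ is nondecreasing with values in $[0,1]$ for every }x\in\mathcal X .
\end{split}
\end{equation}
The constraint only asks that every prediction be a valid response. When $\mathcal X$ has interior points, the feasible set is closed, bounded and convex, so a solution exists. On a cube, the constraint bounds the $\ell_1$ norm of $b(u)$. On a general convex domain it has no such coordinatewise meaning, but it turns out to be just as effective.

\subsection{Theory}

We use the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item $X$ has a log-concave density on $\R^p$.
\item Model \eqref{eq:model} holds, and $\sup_u E\,Q_Y(u)^4\le1$.
\item For a known $u_0\in[0,1]$, almost surely $Q_Y(u)\le0$ for $u<u_0$ and $Q_Y(u)\ge0$ for $u\ge u_0$.
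\end{enumerate}
Assumption (A1) covers uniform and Gaussian laws restricted to arbitrary convex sets, with no bound on the eigenvalues of $\Sigma$. Assumption (A3) holds with $u_0=0$ for distributions of nonnegative quantities. By monotonicity, it also holds with $u_0=1/2$ for \emph{any} distributional response once it is centered at its median. This centering preserves \eqref{eq:model} and sets aside a single scalar regression. Some such step is necessary, because pure location shifts reproduce ordinary linear regression.

Let $\mathcal P$ be the class of laws satisfying (A1)--(A3). Let $\mathcal P_1\subset\mathcal P$ consist of the laws for which $\mathrm{rank}(\beta)=1$ and $Y$ has a density on $[0,1]$ with values in $[2/3,2]$. Throughout, $c,C>0$ are absolute constants, and $C_k$ depends only on $k$. Define
\[
\rho_{n,p}=\min\Big\{1,\ \frac pn,\ \sqrt{\frac{\log(2+p/\sqrt n)}n}\Big\}.
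\]

\begin{thm}\label{thm:known}
For every law in $\mathcal P$ with responses supported in $[0,1]$, the estimator \eqref{eq:ls} satisfies $\mathcal R(\widehat Q_{\rm LS})\le C\rho_{n,p}$. Conversely, every estimator has risk at least $c\rho_{n,p}$ at some law in $\mathcal P_1$, even if $X$ is known to be uniform on a given cube.
\end{thm}

Thus $\log p=o(n)$ suffices for consistency, with no rank, penalty or grid to select. Up to a constant, the cube is the least favorable log-concave design.

In practice the support may be unknown, while covariates are cheaper to collect than distributions. Suppose that we also observe an independent sample $X_1',\dots,X_N'$ of $X$, where $N\ge n$, and know nothing else about its law.

\begin{thm}\label{thm:minimax}
Let $\rho_{n,p,N}=\min\{1,\ p/n,\ \rho_{n,p}+1/\log(2+N/p)\}$. For all $p\ge2$ and $N\ge n\ge1$,
\[
c\,\rho_{n,p,N}\le\inf_{\widehat Q}\sup_{\mathcal P_1}\mathcal R(\widehat Q)\le\inf_{\widehat Q}\sup_{\mathcal P}\mathcal R(\widehat Q)\le C\rho_{n,p,N}.
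\]
\end{thm}

Uniform consistency is therefore possible if and only if
\[
\min\Big\{\frac pn,\ \frac{\log p}n+\frac pN\Big\}\longrightarrow0 .
\]
A bound on the rank changes the minimax risk by at most an absolute factor. For $N=n$ the rate is $\min\{1,p/n\}$, so without further information on the design, a term $p/n$ as in \cite{HH} is unavoidable. Once $N/p\to\infty$, however slowly, the dimension may be as large as $e^{o(n)}$.

\section{Computational Algorithm}\label{sec:alg}

The estimator behind Theorem \ref{thm:minimax} searches over a net of affine functions. We now ask what can be achieved in polynomial time when the design is unknown.

\subsection{Algorithm for Estimating the Regression Coefficients}

A Gaussian variable is unbounded below. Hence a nonnegative affine function can have a large slope only along directions in which $X$ is detectably non-Gaussian. We locate such directions with the cumulant tensors $K_j$ of $X$, using the responses to decide where to look. The procedure borrows from non-Gaussian component analysis \cite{Bl} and from iterative subspace learning \cite{CKM}.

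For a scalar response $y$, pair up the observations in a labeled batch and let $\hat b$ be the average of $(y-\tilde y)(X-\widetilde X)/2$ over the pairs. This is unbiased for $\mathrm{Cov}(X,y)$. Next, divide an unlabeled batch into groups of size $j$. In each group form $Z=\sum_{l=1}^j\omega^lX_l'$, where $\omega=e^{2\pi\mathrm i/j}$. The cumulants of $Z$ of order below $j$ vanish, so $EZ^{\otimes j}=jK_j$, a formula of Good \cite{Go}. Let $\widehat K_j(w_1,\dots,w_{j-2})$ be the average over the groups of the $p\times p$ matrix
\begin{equation}\label{eq:S}
S=j^{-1}\,\mathrm{Re}\big\{(w_1^\top Z)\cdots(w_{j-2}^\top Z)\,ZZ^\top\big\}.
\end{equation}
Algorithm \ref{alg} uses only these vectors and matrices. We write $\Pi_V$ for the orthogonal projection onto $V$.

\begin{algorithm}[ht]
\caption{Fr\'echet regression by cumulant pursuit}\label{alg}
\begin{algorithmic}[1]
\Require The two samples, an integer $k\ge1$, and constants $d,\tau$ depending only on $k$.
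\Ensure An estimate $\widehat Q$.
\State Standardize all covariates by the mean and covariance of half of the unlabeled sample.
\State Split the other half, and the labeled sample, into $2kd$ equal batches each.
\For{$u_m=(m-1/2)/k$, $m=1,\dots,k$}
\State Set $y=\min\{|Q_Y(u_m)|,\tau\}$ and $V=\{0\}$. Mark all batches as fresh.
\For{$d$ rounds}
\State From fresh labeled batches, compute $w_i=\Pi_{V^\perp}\hat b_i$ for $i=1,\dots,2k-1$.
\State From fresh unlabeled batches, compute $\widehat M_j=\widehat K_j(w_1,\dots,w_{j-2})$ for $j=3,\dots,2k+1$.
\State Add to $V$ the $\min\{d,p\}$ eigenvectors of each $\widehat M_j$ with largest absolute eigenvalues.
\EndFor
\State From a fresh labeled batch, compute $\bar y+(\Pi_V\hat b)^\top x$ and truncate it to $[0,\sqrt k]$.
\State Change its sign if $u_m<u_0$, and use it as the estimate for $u\in((m-1)/k,m/k]$.
\EndFor
\State At each prediction point $x$, apply isotonic regression to the $k$ values.
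\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
For every $k\ge1$ there are $d$, $\tau$ and $C_k$ such that, if
\[
n\ge C_k\log p\qquad\text{and}\qquad N\ge C_k\,p\,\{(1+p/n)\log p\}^{2k+2},
\]
then Algorithm \ref{alg} satisfies $\sup_{\mathcal P}\mathcal R(\widehat Q)\le C/k$. It uses at most $C_kNp^2$ arithmetic operations and $C_k$ eigendecompositions of $p\times p$ matrices.
\end{thm}

Any fixed accuracy is thus attainable in polynomial time from $O(\log p)$ responses. When $p/n$ is bounded, $N$ need exceed $p$ only by a polylogarithmic factor.

\subsection{Limits of Efficient Estimation}

Theorem \ref{thm:minimax} needs only $N\ge pe^{k}$ unlabeled covariates for risk $C/k$. To examine the extra power of $p/n$, we use the statistical query model \cite{Ke}. A procedure receives the whole labeled sample and may process it without restriction. In place of the unlabeled sample, it may adaptively submit functions $\phi:\R^p\to[-1,1]$. An adversarial oracle, which may also see the labeled sample, returns $E\phi(X)$ up to an error of $N^{-1/2}$.

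\begin{thm}\label{thm:sq}
Let $k\ge1$ be an integer, and suppose that $p\ge C_kn$ and $N\le p(p/n)^k$. For every procedure making at most $\exp(\sqrt{p/n})$ queries, there are a law in $\mathcal P_1$ and an oracle for which its risk is at least $c/k$.
\end{thm}

Let $n\asymp p^a$ and $N\asymp p^b$ with $0<a<1<b$ fixed. For large $p$, the minimax risk has order $1/\{(b-1)\log p\}$. Theorem \ref{thm:alg} applies whenever $2k+2<(b-1)/(1-a)$, and Theorem \ref{thm:sq} applies whenever $k>(b-1)/(1-a)$. Since the zero estimator has risk at most one, the polynomial-time upper bound and the statistical query lower bound both have order
\[
\min\Big\{1,\ \frac{1-a}{b-1}\Big\}\asymp\min\Big\{1,\ \frac{\log(p/n)}{\log(N/p)}\Big\}.
\]

\section{Conclusion}\label{sec:concl}

Under a log-concave design, the worst-case difficulty of global Fr\'echet regression is governed by what is known about the covariates. A known support gives the rate of $\ell_1$-constrained regression, whatever its shape. Unlabeled covariates can stand in for the support, at a statistical cost of $1/\log(2+N/p)$ and a larger cost for statistical query algorithms. Low rank changes none of these rates.

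The results have several limitations. They use correct specification over the whole support, and so they also show how restrictive the global model is in high dimensions. They are worst-case statements and do not exclude gains from low rank at particular laws. Theorem \ref{thm:sq} concerns statistical query procedures and is not a lower bound for all polynomial-time algorithms. The constants in Algorithm \ref{alg} grow quickly with $k$, and we report no numerical experiments.

\appendix
\section{Appendix}

\subsection{Technical Tools}

We write $|\cdot|$ for the Euclidean norm, $\|g\|^2=Eg(X)^2$, and $G$ for a standard Gaussian vector or variable. A vector is isotropic if it has mean zero and identity covariance. The orthonormal Hermite polynomials are $h_0,h_1,\dots$. Besides standard empirical process inequalities \cite{BLM}, we use the following results.

\begin{enumerate}[label=(T\arabic*)]
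\item \cite[Corollary 1.3]{Br} Let $S_m$ be $m^{-1/2}$ times a sum of $m$ independent isotropic log-concave vectors in $\R^p$. Then
\begin{align}
EF(cG)&\le EF(S_m)+CL\sqrt{p/m}\,e^{-cm}&&\text{for convex $L$-Lipschitz }F,\label{eq:lowcomp}\\
EF(S_m)&\le C\sqrt{1+\log(ep)/m}\;EF(G)&&\text{for seminorms }F.\label{eq:upcomp}
\end{align}
\item \cite[Theorem 1.1]{BKL} A log-concave $X$ satisfies $\mathrm{Var}f(X)\le C\|\Sigma\|_\op E|\nabla f(X)|^2$.
\item \cite[Chapter 2]{BGVV} Let $X$ be log-concave. For a seminorm $F$ and $s\ge1$, we have $(EF(X)^s)^{1/s}\le Cs\,EF(X)$. For a nonzero affine $g$, we have $Eg(X)^4\le C\|g\|^4$ and $P(|g(X)|\le c_0\|g\|)\le1/4$, with $c_0>0$ absolute. If $EX=0$ and $\theta\ne0$, the function $t\mapsto P(\theta^\top X>t)$ is log-concave and is at least $1/e$ at zero.
\item \cite{Tr15,Tr16} For fixed $d_1\times d_2$ matrices $T_i$,
\[
E\Big\|\sum G_iT_i\Big\|_\op\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum T_iT_i^\top\Big\|_\op,\Big\|\sum T_i^\top T_i\Big\|_\op\Big\}^{1/2}.
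\]
For independent, centered, symmetric $p\times p$ random matrices $W_i$,
\[
E\Big\|\sum W_i\Big\|_\op\le C\sqrt{\log p}\,\Big\|\sum EW_i^2\Big\|_\op^{1/2}+C\log p\,\big(E\max_i\|W_i\|_\op^2\big)^{1/2}.
\]
\item \cite{AS} On the unit sphere of $\R^D$, $D\ge3$, the logarithmic Sobolev inequality gives $\|F-EF\|_{L^s}\le C\sqrt{s/D}\,\|\nabla F\|_{L^s}$ for $s\ge2$.
\end{enumerate}

Put $\rho=\rho_{n,p}$ and $H(t)=\min\{p,\ t^{-2}\log(2+pt^2)\}$. Then $n\rho\ge c$, and
\begin{equation}\label{eq:H}
H(t)\le Cn\rho\qquad\text{if }\rho<1\text{ and }t^2\ge\rho .
\end{equation}
This is clear if $\rho=p/n$. Otherwise $n\rho^2=\log(2+p/\sqrt n)$, so $\log(2+p\rho)\le Cn\rho^2$, and \eqref{eq:H} follows because $H$ is nonincreasing.

\subsection{Proofs of Theorems}

The first lemma is a one-sided version of the covering estimate for polar centroid bodies in \cite[Theorem 7.1]{Br}, and rests on the same comparison inequality.

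\begin{lem}\label{lem:cover}
Let $X$ be isotropic and log-concave, and let $\Theta_q=\{\theta:|\theta|\le1,\ P(\theta^\top X>1)\le e^{-q}\}$. If $C/\sqrt q\le t\le1$, then $\Theta_q$ can be covered by $\exp\{Ct^{-2}\log(2+pt^2)\}$ Euclidean balls of radius $t$.
\end{lem}

\begin{proof}
For $\theta\in\Theta_q$, (T3) gives $P(\theta^\top X>x)\le e^{-(q-1)x}$ for $x\ge1$. Hence
\[
Ee^{\lambda\theta^\top X}\le e^\lambda+1\le e^{2\lambda}\qquad(1\le\lambda\le(q-1)/2).
\]
Fix $s\in[t,1]$, and put $m=\lceil C_1\log(2+ps^2)\rceil$ and $\lambda=C_2/s^2$ with large absolute $C_1,C_2$. The condition on $t$ makes this $\lambda$ admissible.

Suppose that a ball with center $\theta_0$ and radius $s$ contains $J=\lceil e^{\lambda m}\rceil$ points $\theta_i\in\Theta_q$ at mutual distances at least $s/2$. The function $F(x)=\max_i(\theta_i-\theta_0)^\top x$ is convex and $s$-Lipschitz. Form $S_m$ from copies of $X$. Since $ES_m=0$, the exponential moment bound gives
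\[
EF(S_m)=E\max_i\theta_i^\top S_m\le\frac{\log J+2\lambda m}{\lambda\sqrt m}\le4\sqrt m .
\]
By \eqref{eq:lowcomp} and the choice of $m$, we get $EF(G)\le C\sqrt m$. On the other hand, Sudakov's inequality gives $EF(G)\ge cs\sqrt{\lambda m}=c\sqrt{C_2m}$. This is a contradiction for large $C_2$.

The part of $\Theta_q$ in any ball of radius $s$ is therefore covered by $e^{\lambda m}$ balls of radius $s/2$. Apply this successively to the dyadic $s\in[t,1]$. The sum of $s^{-2}\log(2+ps^2)$ over these scales is at most $Ct^{-2}\log(2+pt^2)$.
\end{proof}

For a tensor $T$ of order at least two, each division of its indices into two nonempty groups turns $T$ into a matrix. Let $\|T\|_\flat$ be the largest operator norm of these matrices. We write $T(x)$ for the contraction of the first index with $x$, and $\|T\|_F$ for the Frobenius norm.

\begin{lem}\label{lem:cum}
Let $X$ be log-concave with $I/2\preceq\Sigma\preceq2I$, and let $k\ge1$.
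\begin{enumerate}[label=(\roman*)]
\item $\|K_j\|_\flat\le C_k$ for $3\le j\le2k+1$.
\item Let $f(x)=a+\theta^\top(x-\mu)$ satisfy $f(X)\ge0$ and $\|f\|\le1$. If $|v|=1$ and $v^\top\Sigma\theta\ge3/\sqrt k$, then $|K_j(v,\dots,v,\cdot)|\ge\delta_k$ for some $3\le j\le2k+1$, where $\delta_k>0$ depends only on $k$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We iterate the Poincar\'e inequality on Appell polynomials, as in \cite{LL}. Let $\Lambda(t)=\log Ee^{t^\top X}$ for $t$ near zero, and define symmetric tensors $A_m(x)$ by
\[
e^{t^\top x-\Lambda(t)}=\sum_{m\ge0}\langle A_m(x),t^{\otimes m}\rangle/m!.
\]
For $m\ge1$ and symmetric $B$, we have $EA_m(X)=0$ and $\partial_i\langle A_m,B\rangle=m\langle A_{m-1},B(e_i)\rangle$. By (T2) and induction, $E\langle A_m(X),B\rangle^2\le C^m(m!)^2\|B\|_F^2$. Thus the $p^l\times p^m$ matrix $R_{lm}=E[A_l(X)\otimes A_m(X)]/(l!\,m!)$ has operator norm at most $C^{l+m}$. Multiplying two generating functions and taking expectations gives
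\[
\Lambda(s+t)-\Lambda(s)-\Lambda(t)=\log\Big(1+\sum_{l,m\ge1}\langle s^{\otimes l},R_{lm}t^{\otimes m}\rangle\Big).
\]
Compare the terms of bidegree $(l,m)$. The $p^l\times p^m$ matrix of $K_{l+m}$ is then a linear combination of Kronecker products of matrices $R_{l'm'}$, composed on each side with the projection onto symmetric tensors. The number of terms and their coefficients depend only on $l$ and $m$, which proves (i).

(ii) Let $\sigma^2=v^\top\Sigma v$, $Z=v^\top(X-\mu)/\sigma$ and $U=\theta^\top(X-\mu)$. Then $|a|\le1$, $|\theta|\le\sqrt2$ and $3/\sqrt{2k}\le E(UZ)\le1$. The polynomial $\varphi=(h_{k-1}-h_k)^2/2$ is nonnegative, so
\[
E[(a+U)\varphi(Z)]\ge0 .
\]
It also satisfies $E\varphi(G)=1$ and $E[G\varphi(G)]=-\sqrt k$. If $(U,Z)$ is replaced by a Gaussian pair with the same covariance, the displayed expectation becomes $a-\sqrt k\,E(UZ)<-1$.

By the moment--cumulant formula, the difference between the two expectations is a sum of products of cumulants, with the number of terms and the coefficients bounded in terms of $k$. Every product has a factor of some order $j\in[3,2k+1]$. Each such factor equals $K_j(v,\dots,v,v)/\sigma^j$ or $K_j(v,\dots,v,\theta)/\sigma^{j-1}$, and the factors of order two are at most one. If all the vectors in the statement had norm less than $\delta\le1$, the difference would be at most $C_k\delta$. This is impossible for $\delta<1/C_k$.
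\end{proof}

\subsubsection{Proof of the upper bound in Theorem \ref{thm:known}}

Work in coordinates in which $X$ is isotropic. The loss is at most one, so we may assume that $t_0=A\sqrt\rho<1$, where $A$ is a large constant. In particular, $\log(ep)\le Cn$.

Let $\mathcal H$ be the class of affine $h$ with $|h|\le1$ on $\mathcal X$. Let $\varepsilon(u)=Q_Y(u)-Q(u|X)$, and let $P_n$ denote the sample average. The true function is feasible in \eqref{eq:ls}: it meets the constraint for almost every $x$, and hence on $\mathcal X$ by continuity. So $g_u=\widehat Q_{\rm LS}(u|\cdot)-Q(u|\cdot)$ lies in $\mathcal H$ for almost every $u$, and $\int P_ng_u^2\,\mathrm du\le2\int P_n\varepsilon(u)g_u\,\mathrm du$. Since $E[\varepsilon(u)|X]=0$, it follows that
\begin{equation}\label{eq:offset}
\int_0^1\|g_u\|^2\,\mathrm du\le\int_0^1\sup_{h\in\mathcal H}\big[(P_n-P)\{4\varepsilon(u)h-2h^2\}-\|h\|^2\big]\,\mathrm du .
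\end{equation}

Fix $u$. For $t\le2$, let $Z(t)$ be the supremum of $(P_n-P)\{4\varepsilon(u)h-2h^2\}$ over $h\in\mathcal H$ with $\|h\|\le t$. Define the $t$-Lipschitz seminorm
\[
F(x)=\sup\{\theta^\top x:\ |\theta|\le t,\ |\theta^\top z|\le2\text{ for all }z\in\mathcal X\}.
\]
For sums of copies of $X$ we have $F(S_m)\le2\sqrt m$. Taking $m=\lceil C\log(2+pt^2)\rceil$ in \eqref{eq:lowcomp}, and using also $EF(G)\le t\sqrt p$, gives $EF(G)\le Ct\sqrt{H(t)}$.

Now apply symmetrization with independent signs $s_i$, the contraction inequality, and \eqref{eq:upcomp} conditionally on the signs. By \eqref{eq:H}, for $t_0\le t\le2$,
\[
EZ(t)\le\frac C{\sqrt n}\Big\{t+EF\Big(\frac1{\sqrt n}\sum_is_iX_i\Big)\Big\}\le Ct\sqrt\rho\le\frac{t^2}8 .
\]
The functions defining $Z(t)$ are bounded by $6$ and have variance at most $36t^2$. Bousquet's inequality therefore gives $P\{Z(t)>t^2/4+x\}\le e^{-cn(t^2+x)}$ for $x\ge0$. The integrand on the right of \eqref{eq:offset} is at most $Z(t_0)+\sum_t\{Z(t)-t^2/4\}_+$, summed over $t=2^jt_0\le2$ with $j\ge1$. Its expectation is at most $t_0^2+C/n\le C\rho$. \qed

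\subsubsection{Proof of the upper bound in Theorem \ref{thm:minimax}}

Put $\delta^2=\rho_{n,p,N}\ge\rho$ and $t=A\delta$, where $A$ is a large constant. If $t\ge1$, the zero estimator suffices. Otherwise $N/p$ is large and $p/N\le\delta^2$. The construction does not use coordinates, so we analyze it with $X$ isotropic.

\emph{Step 1: a net built from the unlabeled sample.} Define $q$ by $e^{-q}=(p/N)^{1/4}$, which is less than $1/4$. Let $D$ be the largest difference between the empirical and true probabilities of the sets $\{g\in J\}$, where $g$ is affine and $J$ is an interval. These sets have VC dimension $O(p)$, so $ED^8\le C(p/N)^4$. The event $\Omega=\{D\le e^{-q}\}$ thus satisfies $P(\Omega^c)\le C(p/N)^2\le C\delta^4$.

Let $\mathfrak m(g)$ be a median of $|g(X_1')|,\dots,|g(X_N')|$. On $\Omega$, (T3) and Markov's inequality give $c_0\|g\|\le\mathfrak m(g)\le2\|g\|$ for all affine $g$. Define
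\[
\mathcal G=\{g\text{ affine}:\ \mathfrak m(g)\le2,\ g(X_i')\ge0\text{ for all }i\le N\}.
\]
Let $\mathcal N$ be a maximal subset of $\mathcal G$ with $\mathfrak m(g-h)>t$ for distinct members. If it is infinite, we use the zero estimator. On $\Omega$, the set $\mathcal N$ is $t/2$-separated and is a $t/c_0$-net of $\mathcal G$ in $\|\cdot\|$.

We claim that, on $\Omega$, every ball of radius $s\ge t$ contains at most
\begin{equation}\label{eq:count}
\exp(Cns^2/A^2)
\end{equation}
points of $\mathcal N$. A volume argument gives the bound $\exp(Cps^2/t^2)$, which suffices if $\delta^2=p/n$. Otherwise $t\ge cA/\sqrt q$. Every $g=a+\theta^\top x$ in $\mathcal G$ has $\|g\|\le B=2/c_0$ and $P\{g(X)<0\}\le e^{-q}$. Hence $|a|\le B$ and $-\theta/B\in\Theta_q$. Lemma \ref{lem:cover} and a grid for $a$ give $\log|\mathcal N|\le Ct^{-2}\log(2+pt^2)$. The two bounds combine to $\exp\{CH(t)s^2/t^2\}$, and \eqref{eq:H} proves the claim.

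\emph{Step 2: selection at one quantile level.} We use a tournament in the manner of Le Cam and Birg\'e \cite{Bi}. Fix $u$, and put $y=|Q_Y(u)|$. By (A2) and (A3), $f=E[y|X]$ is affine and nonnegative, with $Ef^4\le1$. Let $W_{gh}=(y-g(X))^2-(y-h(X))^2$. Say that $h$ beats $g$ if the values of $W_{gh}$, truncated to $[-L,L]$, have a nonnegative sum over the labeled sample. Here $L$ is a large absolute constant. Choose $\hat g\in\mathcal N$ to minimize $\max\{\mathfrak m(g-h):h\in\mathcal N\text{ beats }g\}$.

Condition on an unlabeled sample in $\Omega$. Almost surely $f\in\mathcal G$, so some $g^*\in\mathcal N$ has $\|g^*-f\|\le t/c_0$. If $s=\|h-g^*\|\ge4t/c_0$, then
\[
EW_{g^*h}=\|g^*-f\|^2-\|h-f\|^2\le-s^2/2 .
\]
Since $W_{g^*h}=(h-g^*)(2y-g^*-h)$, (T3) gives $EW_{g^*h}^2\le Cs^2$. Truncation changes the mean by at most $Cs^2/L\le s^2/4$. By Bernstein's inequality, $h$ beats $g^*$ with probability at most $e^{-cns^2}$.

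Let $s^*$ be the largest distance from $g^*$ to a member of $\mathcal N$ that beats it. For large $A$, a union bound over dyadic shells with \eqref{eq:count} gives $P(s^*\ge s)\le Ce^{-cns^2}$ for $s\ge4t/c_0$. Thus $E(s^*)^2\le Ct^2$. One of $\hat g$ and $g^*$ beats the other, so the choice of $\hat g$ implies $\mathfrak m(\hat g-g^*)\le2s^*$. We conclude that $E\|\hat g-f\|^2\le C\delta^2$ conditionally on $\Omega$.

\emph{Step 3: assembling the levels.} Truncate $\hat g$ to $[0,1/\delta]$. This adds at most $\|(f-1/\delta)_+\|\le\delta$ to the error. It also bounds the contribution of $\Omega^c$ to the risk by $4\delta^{-2}P(\Omega^c)\le C\delta^2$. Restore the sign given by (A3) and integrate over $u$. Finally, for each $x$, project onto the closed convex set of nondecreasing functions in $L^2(0,1)$. The result is a quantile function, and the projection does not increase the loss. \qed

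\subsubsection{Proof of the lower bounds in Theorems \ref{thm:known} and \ref{thm:minimax}}\label{sec:lower}

Let $X$ be centered and log-concave, and let $\theta\ne0$ satisfy $|\theta^\top X|\le1$. Take $\xi\in\{-1,1\}$ with $E[\xi|X]=\theta^\top X$, and set
\[
Q_Y(u)=u+\xi\,u(1-u)/2 .
\]
This law belongs to $\mathcal P_1$. Projecting $\widehat Q(u|x)-u$ onto the function $u(1-u)/2$ produces an $\hat f$ with $\mathcal R(\widehat Q)\ge cE\|\hat f-\theta^\top x\|^2$. We use the following form of Fano's inequality. If $J\ge2$ laws are all within Kullback--Leibler divergence $0.4\log J$ of a reference law, every test between them has average error at least $0.1$. In our reference laws, $\xi$ is an independent fair sign, so each response contributes at most $E(\theta^\top X)^2$ to the divergence.

\emph{Known design.} We use the classical construction for convex aggregation \cite{Ts}. Let $X$ be uniform on $[-1,1]^p$, and let $1\le s\le p$ be an integer. The Varshamov--Gilbert bound gives at least $\max\{2,e^{cs\log(ep/s)}\}$ vectors in $\{0,\pm1\}^p$ with $s$ nonzero entries and mutual squared distances at least $cs$. Multiply them by $\lambda$, where $\lambda^2=c'\min\{s^{-2},\log(ep/s)/n\}$ and $c'$ is small. Their $\ell_1$ norms are at most one, and the divergences are at most $ns\lambda^2$. The minimax risk is therefore at least
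\[
c\min\{1/s,\ s\log(ep/s)/n\}.
\]
Take $s$ to be the integer in $[1,p]$ nearest to $\{n/\log(2+p/\sqrt n)\}^{1/2}$. This gives $c\rho$ and completes the proof of Theorem \ref{thm:known}. Unlabeled data carry no information in this family.

\emph{Unknown design.} For a unit vector $v$, let $P_v$ be the law of $G$ conditioned on $|v^\top G|\le R$, and take $\theta=\lambda v$ with $\lambda\le1/R$. Suppose that $R$ exceeds a large constant $R_0$. If $v^\top v'\le1/2$, every function $f$ satisfies
\begin{equation}\label{eq:sep}
\begin{split}
&\|f-\lambda v^\top x\|_{L^2(P_v)}^2+\|f-\lambda v'^\top x\|_{L^2(P_{v'})}^2\\
&\qquad\ge\frac{\lambda^2}4E\big[\{(v-v')^\top G\}^2;\ |v^\top G|,|v'^\top G|\le R-1\big]\ge\frac{\lambda^2}8 .
\end{split}
\end{equation}
Here we used only that the density of $P_v$ is at least half the Gaussian density on $\{|v^\top x|\le R-1\}$.

Choose at least $\max\{2,e^{cp}\}$ unit vectors with mutual inner products at most $1/2$. Set $R^2=R_0^2+2\log(2+N/p)$ and $\lambda^2=\min\{R^{-2},c'p/n\}$. Relative to a Gaussian design, the divergence of all the data is at most
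\[
-(n+N)\log P(|G_1|\le R)+n\lambda^2\le\big(Ce^{-R_0^2/2}+c'\big)p .
\]
For large $R_0$ and small $c'$, Fano's inequality and \eqref{eq:sep} give the lower bound $c\min\{p/n,1/\log(2+N/p)\}$. The larger of this and $c\rho$ is at least a constant multiple of $\rho_{n,p,N}$. \qed

\subsubsection{Proof of Theorem \ref{thm:alg}}

The constants are fixed in this order: $d$, then $\tau$, then the constant in the sample size conditions. Let $n'$ and $N'$ be the batch sizes.

By (T3) and (T4), applied in isotropic coordinates, the sample covariance has expected operator-norm error at most $C\{\sqrt{p\log p/N}+p\log p\,(\log N)^2/N\}$. The sample mean has expected error at most $C\sqrt{p/N}$. With probability at least $1-k^{-2}$, the standardized covariates therefore satisfy $\|\Sigma-I\|_\op\le1/(2k)$ and $|\mu|\le1/k$. We condition on such a standardization.

Fix a level $u_m$, and write $f=E[\,|Q_Y(u_m)|\mid X]=a+\theta^\top(X-\mu)$ and $b=\Sigma\theta$. Then $|\theta|,|b|\le\sqrt2$. By the fourth moment bound, truncation at $\tau$ changes the response by at most $1/\tau$ in $L^2$. Hence $|E\hat b-b|\le\sqrt2/\tau$.

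\emph{Step 1: accuracy of the matrices.} Condition on the previous rounds. Put $\Delta=\Pi_{V^\perp}b$ and $M_j=K_j(\Delta,\dots,\Delta,\cdot,\cdot)$. We show that $E\|\widehat M_j-M_j\|_\op$ can be made smaller than any given positive number depending only on $k$.

Let $T$ be a tensor of order between $3$ and $2k+1$, and let $F(x)=\|T(\Pi_{V^\perp}x)\|_\flat$. This is a seminorm with $F(x)\le\|T\|_\flat|x|$. In the first inequality of (T4), applied to any matrix form of $T(\Pi_{V^\perp}G)$, both variance terms are at most $\|T\|_\flat^2$. Therefore $EF(G)\le C_k\sqrt{\log p}\,\|T\|_\flat$. Now symmetrize $\hat b-E\hat b$, remove the factors $|y-\tilde y|\le\tau$ by the contraction principle, and apply \eqref{eq:upcomp} to the log-concave vectors $X-\widetilde X$. Adding the bias, we obtain
\[
E\|T(w_i-\Delta)\|_\flat\le\zeta\|T\|_\flat,\qquad\zeta=\sqrt2/\tau+C_k\tau\sqrt{\log p/n'} .
\]
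The $w_i$ are independent. Replacing them by $\Delta$ one at a time and using Lemma \ref{lem:cum}(i) gives, for $\zeta\le1$,
\begin{equation}\label{eq:lab}
E\|K_j(w_1,\dots,w_{j-2},\cdot,\cdot)-M_j\|_\op\le(j-2)\zeta(\sqrt2+\zeta)^{j-3}\|K_j\|_\flat\le C_k\zeta .
\end{equation}

Next condition on the $w_i$, and put $\Gamma=\prod_{i\le j-2}|w_i|$. H\"older's inequality and (T3) show that the matrix \eqref{eq:S} satisfies
\[
\|ES^2\|_\op\le C_kp\,\Gamma^2,\qquad(E\|S\|_\op^s)^{1/s}\le C_ks^jp\,\Gamma\quad(s\ge2).
\]
Bound the maximum in (T4) using $s=\log N'$. This gives
\begin{equation}\label{eq:unlab}
E\|\widehat M_j-K_j(w_1,\dots,w_{j-2},\cdot,\cdot)\|_\op\le C_k\Gamma\Big\{\sqrt{\frac{p\log p}{N'}}+\frac{p\log p\,(\log N')^{2k+1}}{N'}\Big\}.
\end{equation}
Moreover, $E\Gamma\le C_k(1+\tau^2p/n')^k$. The right sides of \eqref{eq:lab} and \eqref{eq:unlab} thus have arbitrarily small expectations once $\tau$, and then the constant in the sample size conditions, are large enough.

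\emph{Step 2: progress in each round.} By Lemma \ref{lem:cum}(i), $\|M_j\|_F\le|\Delta|^{j-2}\|K_j\|_\flat\le B$, where $B$ depends only on $k$. Put $\gamma=\delta_kk^{-k}$ and $d=\lceil(6B/\gamma)^2\rceil$. By Step 1 and Markov's inequality, with probability at least $1-k^{-2}$ we have $\|\widehat M_j-M_j\|_\op\le\gamma/12$ for all $j$ in all $d$ rounds. We work on this event.

Suppose that $|\Delta|\ge3/\sqrt k$ at the start of a round. The vector $v=\Delta/|\Delta|$ has $v^\top b=|\Delta|$, so Lemma \ref{lem:cum}(ii) gives a $j$ with $|M_j\Delta|\ge\gamma$. The next residual $\Delta'$ is orthogonal to the selected eigenvectors of $\widehat M_j$. By Weyl's inequality, the other eigenvalues have absolute value at most $B/\sqrt d+\gamma/12$. Hence
\[
|M_j\Delta'|\le\sqrt2\,(B/\sqrt d+\gamma/6)\le\gamma/2 ,
\]
and so $|\Delta-\Delta'|\ge\gamma/(2B)$. Since $\Delta'$ is an orthogonal projection of $\Delta$, we get $|\Delta'|^2\le|\Delta|^2-\gamma^2/(4B^2)$. As $|b|^2\le2$, this can happen in at most $8B^2/\gamma^2<d$ rounds. The residual never grows, so the final subspace satisfies $|\Pi_{V^\perp}b|<3/\sqrt k$.

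\emph{Step 3: the risk.} Since $\dim V\le2kd^2$, the last batch gives
\[
E|\Pi_V(\hat b-b)|^2+E(\bar y-a)^2\le C(\tau^{-2}+\tau^2kd^2/n')\le C/k .
\]
Also $|b-\theta|+|\theta^\top\mu|\le C/k$. On the events above, the affine estimate therefore has expected squared error at most $C/k$. Truncation to $[0,\sqrt k]$ adds at most $\|(f-\sqrt k)_+\|\le k^{-1/2}$ to the error. The exceptional events contribute at most $4k\cdot2k^{-2}$ to the risk.

It remains to account for the grid. By monotonicity, replacing $Q(\cdot|x)$ by its midpoint value on each of the $k$ intervals costs at most $\{Q(1-|x)-Q(0+|x)\}^2/k$ in squared $L^2$ norm. By (A2) and Fatou's lemma, this has expectation at most $4/k$. The resulting step function is nondecreasing, so isotonic regression does not move the estimate away from it. Finally, each $\widehat M_j$ costs at most $C_kNp^2$ operations, and the number of these matrices depends only on $k$. \qed

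\subsubsection{Proof of Theorem \ref{thm:sq}}

We adapt the hidden-direction construction of Diakonikolas et al.\ \cite{DKS}. The hidden marginal must be bounded and log-concave, and we must account for the labeled sample. Put $m=4k+4$ and $\kappa=n/p$. By assumption, $\kappa$ is small in terms of $k$.

\emph{Step 1: the hidden marginal.} Let $\gamma$ be the standard normal density and let $R=A\sqrt m$, with $A$ a large absolute constant. Convolving an indicator with a smooth log-concave bump gives a smooth log-concave $\chi:\R\to[0,1]$ that equals one on $[1-R,R-1]$ and vanishes outside $[-R,R]$. For $0\le j\le m$, put $e_j=\int(x/\sqrt m)^j(1-\chi)\gamma\,\mathrm dx$. Since $EG^{2j}\le m^j$, the Cauchy--Schwarz inequality gives $|e_j|\le2e^{-(R-1)^2/4}$.

Let $\pi_l(t)=\sum_ja_{lj}t^j$ be the orthonormal polynomials for the weight $(1-t^2)_+^3$. Their three-term recurrence gives $\sum_j|a_{lj}|\le C^{l+1}$. With $t=x/\sqrt m$, define
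\[
\psi(x)=m^{-1/2}(1-t^2)_+^3\sum_{l=0}^m\Big(\sum_ja_{lj}e_j\Big)\pi_l(t),\qquad\nu=\chi\gamma+\psi .
\]
Then $\int(x/\sqrt m)^j\psi\,\mathrm dx=e_j$, so $\nu$ and $\gamma$ have the same moments of orders $0,\dots,m$. The function $\psi/\gamma$ and its first two derivatives are bounded by $C^me^{-(R-1)^2/4}$, which is at most $1/4$ for large $A$. On $[1-R,R-1]$ it follows that $\nu\ge\gamma/2$ and $(\log\nu)''<0$. For $|x|\ge\sqrt m$ we have $\nu=\chi\gamma$. Thus $\nu$ is a log-concave density on $[-R,R]$. Since $\nu/\gamma$ is $C^2$ with compact support,
\[
\nu/\gamma=1+\sum_{j>m}c_jh_j,\qquad\sum_jj^2c_j^2\le C_k .
\]

Let $P_v$ now have density $(\nu/\gamma)(v^\top x)$ with respect to the standard Gaussian law. Generate the responses as in Section \ref{sec:lower}, with $\theta=\lambda v$ and $\lambda=1/R$. These laws lie in $\mathcal P_1$ and satisfy \eqref{eq:sep}. Draw $v$ uniformly from the unit sphere.

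\emph{Step 2: what the labeled sample reveals.} Let $\mathbf X$ be the $n\times p$ matrix of labeled covariates, and let $z$ be the projection of $v$ onto its row space. Let $\mathcal I$ consist of the labeled sample, $z$, and the internal randomness of the procedure. The likelihood depends on $v$ only through $\mathbf Xv$. Given $\mathcal I$, therefore,
\[
v=z+\sqrt{1-|z|^2}\,w,
\]
where $w$ is uniform on the unit sphere of $\ker\mathbf X$.

Write $\mathbf X\mathbf X^\top=(\mathbf Xv)(\mathbf Xv)^\top+W$. The matrix $W$ is Wishart with $p-1$ degrees of freedom and is independent of $\mathbf Xv$. Hence
\[
E|z|^2\le E\big[(\mathbf Xv)^\top W^{-1}\mathbf Xv\big]=\frac n{p-n-2}\le2\kappa .
\]
So $|z|^2\le4\kappa$ with probability at least $1/2$. We condition on such an $\mathcal I$ from now on. Let $v'$ be an independent copy of $v$, and put $q=\lceil\kappa^{-1/2}\rceil$. Since $1/p\le\kappa$,
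\begin{equation}\label{eq:overlap}
\|v^\top v'\|_{L^{2mq}}\le4\kappa+C\sqrt{mq/p}\le C_k\kappa^{1/4}.
\end{equation}

\emph{Step 3: concentration of one query.} Fix $\phi$ with $|\phi|\le1$. Its Hermite expansion gives symmetric tensors $\Phi_j$ with $\sum_j\|\Phi_j\|_F^2\le1$ and
\[
P_v\phi=E\phi(G)+\sum_{j>m}c_j\langle\Phi_j,v^{\otimes j}\rangle .
\]
View $\Phi_j$ as a $p\times p^{j-1}$ matrix. For $j>m$, the Cauchy--Schwarz inequality gives
\[
E|\Phi_jv^{\otimes(j-1)}|^{2q}=\big\langle(\Phi_j^\top\Phi_j)^{\otimes q},Ev^{\otimes2(j-1)q}\big\rangle\le\|\Phi_j\|_F^{2q}\,\{E(v^\top v')^{2mq}\}^{1/2}.
\]
The gradient of $w\mapsto P_v\phi$ has norm at most $\sum_jj|c_j|\,|\Phi_jv^{\otimes(j-1)}|$, and this series converges uniformly. By \eqref{eq:overlap} and $\sum_jj|c_j|\|\Phi_j\|_F\le C_k$, its $L^{2q}$ norm is at most $C_k\kappa^{m/8}$. Now (T5) and $N\le p\kappa^{-k}$ yield
\[
\|P_v\phi-E[P_v\phi\,|\,\mathcal I]\|_{L^{2q}}\le C_k\sqrt{q/p}\;\kappa^{(k+1)/2}\le C_k\kappa^{1/4}N^{-1/2}\le e^{-1}N^{-1/2}.
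\]
Thus $E[P_v\phi\,|\,\mathcal I]$ is an admissible answer except with probability $e^{-2q}$.

\emph{Step 4: the risk.} Let the oracle give this answer whenever it is admissible, and the exact value otherwise. Consider the run in which all answers are these conditional means. Its queries and its output $\hat f$ are determined by $\mathcal I$. By a union bound, the actual run coincides with it with probability at least $1-e^{q}e^{-2q}\ge3/4$.

Let $\mathcal V$ be the set of $v$ for which $\|\hat f-\lambda v^\top x\|_{L^2(P_v)}^2<\lambda^2/16$. By \eqref{eq:sep}, any two of its members have inner product greater than $1/2$. Hence \eqref{eq:overlap} gives $P(v\in\mathcal V)^2\le P(v^\top v'>1/2)\le1/4$. Removing the conditioning, the squared error is at least $\lambda^2/16\ge c/k$ with probability at least $\frac12(\frac34-\frac12)$. The risk averaged over $v$ is therefore at least $c/k$, and so is the risk at some $v$. \qed

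\end{document}
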